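# Minimax Convergence of Federated Learning over Heterogeneous Mobile Devices via Tiered Weight Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with flexible weight quantization, each mobile device trains at its own bit-width. Chen et al. gave a non-convex convergence bound for this setting. It decays as $R^{-1/2}$ in the number $R$ of local iterations, down to a floor that is linear in the quantization step of every device. In this paper, we determine how the best possible bound depends on the whole profile of bit-widths. We propose a scheme in which each precision tier estimates only the part of the gradient that coarser tiers cannot resolve. Without any additional assumption, it converges at rate $R^{-2/3}$ to a quadratic floor. In this floor, the smoothness constant multiplies only the finest quantization step, and the other steps are multiplied by the dissimilarity of the local losses. We also prove a lower bound for all randomized algorithms. For equally weighted devices in high dimension, the two bounds agree up to $O(J^2)$, where $J$ is the number of distinct bit-widths, whenever the data are arbitrary or communication follows every iteration. As a consequence, we find the fraction of precise devices that a network with similar data needs in order to train as if all its devices were precise.

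## 1 Introduction

Federated learning lets mobile devices train a shared model while their data stay local [1]. These devices have little memory and energy, so it is attractive to store their weights with few bits. Their hardware also varies, so the bit-width should be allowed to differ between devices.

Chen et al. [2] proposed such a flexible weight quantization (FWQ) scheme. Their main theorem bounds the average squared gradient norm after $R$ local iterations by

$$\frac{4\Gamma+6HL\tau}{\sqrt{MR}}+\sqrt d\,LG\sum_{i=1}^N\pi_i^2\delta_i. \tag{1}$$

Here device $i$ has weight $\pi_i$, quantization step $\delta_i$ and gradient variance $\tau_i^2$, and $\tau=\sum_i\pi_i^2\tau_i^2$. The other parameters are the initial gap $\Gamma$, the smoothness $L$, the dimension $d$, the batch size $M$, the number $H$ of iterations per round, and a bound $G^2$ on the second moment of the gradients.

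Bounds of this kind are used to assign bit-widths, so it matters which of their terms are unavoidable. Must a coarse device limit the accuracy of the whole network? If not, how many precise devices are needed to keep the speedup that the coarse devices provide? We answer both questions with the following contributions.

- We propose FL with tiered weight quantization (TWQ), in which no device computes with full-precision weights. Under the assumptions of [2], and without the bound $G$, it improves the rate to $R^{-2/3}$.
- We show that its floor is of order $d\,(L\min_i\delta_i+\beta\sum_i\pi_i\delta_i)^2$, where $\beta\le 2L$ measures the dissimilarity of the local losses. We also show that the noise faced by a tier is capped by the resolution of the next coarser tier.
- We prove that this floor and the noise terms of every tier are unavoidable, even when every sample loss is smooth. The lower bound also shows that the weights $\pi_i^2$ in the floor of (1) are unattainable when all gradients are computed at quantized weights.

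Section 2 reviews earlier work. Section 3 gives the scheme and its convergence bound, and Section 4 gives the lower bound. Section 5 draws consequences for system design, and Section 6 concludes. The two theorems are proved in the appendices.

## 2 Related Work

### 2.1 Training with low-precision weights

Li et al. [3] analyzed SGD with stochastically rounded weights and obtained floors linear in the quantization step. Quadratic floors are known for a single precision. Yang et al. [4] obtained one for strongly convex losses by averaging. In the non-convex case, Liu et al. [5] bounded the gradient bias by $L\sqrt d\,\delta$, and Nikdan et al. [6] reached a floor of order $L^2$ times the rounding variance without master weights.

In FL, Wang et al. [7] proved a square-root rate with a linear floor for convex losses. Kim et al. [8] and Roth and Lampe [9] used precision-dependent bounds to minimize energy. Mixed bit-widths were studied experimentally in [10], [11]. To our knowledge, no earlier bound lets precise devices remove the floor of coarse ones, and no lower bound accounts for the profile of bit-widths.

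### 2.2 Variance reduction and lower bounds

At full precision, the rate $R^{-2/3}$ is achieved by SPIDER [12], which combines the recursive estimator of [13] with normalized steps. Patel et al. [14] gave distributed upper and lower bounds under second-order similarity. These are the closest full-precision results.

Our scheme uses the recursion and normalized steps of [12], [13], nested reference points as in [15], and the telescoping sum of multilevel Monte Carlo [16]. The last has been applied across arithmetic precisions in [17]. HALP [18] also combines variance reduction with low precision, but it needs full-precision gradients on all the data.

Our lower bound builds on the chains of Carmon et al. [19]. It borrows from Arjevani et al. [20] the idea of placing noise only at the frontier of the chain, and from Arjevani and Shamir [21] the alternation of links between machines. We add a gate that only sufficiently precise devices can enter. We also hide each link in bounded noise, because the construction in [20] is smooth only in mean square.

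## 3 FL with Tiered Weight Quantization

### 3.1 Preliminary of weight quantization

A server and $N$ devices minimize $F=\sum_i\pi_iF_i$ over $\mathbb R^d$, where $\pi_i>0$, $\sum_i\pi_i=1$ and $F_i(w)=\mathbb E_{\xi\sim\mathcal D_i}f(w;\xi)$. The server holds an initial model $w^0$ with $F(w^0)-\inf F\le\Gamma$. Norms are Euclidean, and $c,C$ denote positive absolute constants that may change between occurrences.

Device $i$ stores weights on the grid $\delta_i\mathbb Z^d$. As in (1), the steps are constants, and as in [3], [7], we ignore overflow. Let $\delta_{(1)}<\dots<\delta_{(J)}$ be the distinct steps, and suppose that each divides the next. This covers power-of-two formats. It also covers the steps $s/(2^q-1)$ with $q\in\{8,16,32\}$ used in [2], for which $J\le3$. Let $Q_j$ round to the nearest point of $\delta_{(j)}\mathbb Z^d$, and put

$$\rho_j=\sqrt d\,\delta_{(j)},\qquad \rho_{J+1}=\infty,\qquad \bar\rho=\sqrt d\sum_i\pi_i\delta_i .$$

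Thus $\|Q_j(w)-w\|\le\rho_j/2$.

In one *local iteration*, a device chooses at most two points of its grid, draws $M$ fresh independent samples, and evaluates their losses and gradients at those points. This costs at most twice the gradient work of an iteration in [2]. Training has $K$ rounds of $H$ iterations, so $R=KH$. Devices communicate only at the boundaries of rounds. As in [2], gradients and the server model are kept in high precision.

**Assumption 1.** Every $f(\cdot;\xi)$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz.

**Assumption 2.** For all $i$ and $w$, $\mathbb E_{\xi\sim\mathcal D_i}\|\nabla f(w;\xi)-\nabla F_i(w)\|^2\le\tau_i^2$.

Let $\beta\in[0,2L]$ be such that every difference $F_i-F_k$ is $\beta$-smooth. This is no restriction, because $\beta=2L$ always qualifies. Identical data distributions give $\beta=0$. Our algorithm does not use $\beta$.

### 3.2 The TWQ scheme

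*Tier $j$* is the set $\mathcal N_j=\{i:\delta_i\le\delta_{(j)}\}$ of devices that can hold the $j$-th grid. Let $\Pi_j=\sum_{i\in\mathcal N_j}\pi_i$ and $\omega_{ji}=\pi_i/\Pi_j$. We define the effective size and the effective noise of the tier by

$$n_j=\Big(\sum_{i\in\mathcal N_j}\omega_{ji}^2\Big)^{-1},\qquad \sigma_j^2=\min\Big\{L^2\rho_{j+1}^2,\ n_j\sum_{i\in\mathcal N_j}\omega_{ji}^2\tau_i^2\Big\}.$$

If $\pi_i=1/N$ and $\tau_i=\sigma$, then $n_j=|\mathcal N_j|$ and $\sigma_j=\min\{\sigma,L\rho_{j+1}\}$. The profile of bit-widths enters the rate through

$$A=\sum_{j=1}^J\frac{\sigma_j}{n_j},\qquad B=\sum_{j=1}^J\frac{\sigma_j^2}{n_j}.$$

The server keeps an *anchor* $x_j$ on each grid, close to its own model. Tier $J$ estimates the gradient at $x_J$. Each tier $j<J$ estimates the change of the gradient from $x_{j+1}$ to $x_j$. An anchor is rounded again only when the model may have traveled a distance comparable to $\rho_j$. This prevents small steps of the model from causing frequent large jumps of the anchor.

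For points $x,y$ on grid $j$, a call $\mathcal G_j(x,y;b)$ works as follows. Each device $i\in\mathcal N_j$ spends $b$ local iterations averaging $\nabla f(x;\xi)-\nabla f(y;\xi)$ over $bM$ fresh samples. The server combines these averages with weights $\omega_{ji}$. By convention, all gradients at the symbol $x_{J+1}$ are zero.

Write $\lfloor x\rfloor_2$ for the largest of $1,2,4,\dots$ that is at most $\max\{1,x\}$. If $K<2$ or $R<4J$, the algorithm returns $w^0$. Otherwise, it sets

$$T=\Big\lfloor\min\Big\{\frac K2,\frac R{4J}\Big\}\Big\rfloor_2,\qquad u=\Big\lfloor\frac R{4JT}\Big\rfloor,\qquad D=\min\Big\{\sqrt{\frac{\Gamma T}L},\Big(\frac{\Gamma^2MR}{JLA}\Big)^{1/3}\Big\},$$

$$h=\frac DT,\qquad P_j=\Big\lfloor\frac{\rho_j}h\Big\rfloor_2,\qquad S_j=\min\Big\{T,\Big\lfloor\frac{\sigma_j}{Lh}\Big\rfloor_2\Big\}.$$

If $A=0$, the second entry in the definition of $D$ is $+\infty$.

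**Algorithm 1: TWQ-FL**

For $t=0,\dots,T-1$:

1. For each $j$, set $x_j^t=Q_j(w^t)$ if $P_j$ divides $t$, and $x_j^t=x_j^{t-1}$ otherwise.
2. For each $j$:
   - if $S_j$ divides $t$, *reset* $v_j^t=\mathcal G_j(x_j^t,x_{j+1}^t;S_ju)$;
   - otherwise, if $P_j$ divides $t$, *update* $v_j^t=v_j^{t-1}+\mathcal G_j(x_j^t,x_j^{t-1};P_ju)$;
   - otherwise, keep $v_j^t=v_j^{t-1}$.
3. Set $v^t=\sum_jv_j^t$ and $w^{t+1}=w^t-hv^t/\|v^t\|$, with no move if $v^t=0$.

Output $\hat w=w^{\hat t}$, where $\hat t$ is uniform among the $\lceil T/2\rceil$ indices with smallest $\|v^t\|$.

A step that needs more than $H$ local iterations is spread over several rounds. In a round, a device handles at most $2J$ quantized anchors and uploads at most $J$ vectors. All anchors are roundings of server iterates, so a finite range suffices as long as those iterates stay inside it.

### 3.3 Convergence analysis of FL with TWQ

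**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 uses at most $K$ rounds of $H$ local iterations, and*

$$\mathbb E\|\nabla F(\hat w)\|^2\le C\left[\frac{L\Gamma}K+\frac{JL\Gamma}R+\Big(\frac{JL\Gamma A}{MR}\Big)^{2/3}+\frac{JB}{MR}+(L\rho_1+\beta\bar\rho)^2\right]. \tag{2}$$

*Proof.* See Appendix A. ∎

Rounding $\hat w$ to the finest grid changes its gradient by at most $L\rho_1/2$. Hence (2) also holds for the quantized model $Q_1(\hat w)$. For arbitrary data, the theorem takes a form directly comparable to (1).

**Corollary 1.** *Let $\pi=\sum_i\pi_i^2$ and $\tau=\sum_i\pi_i^2\tau_i^2$. Under Assumptions 1 and 2,*

$$\mathbb E\|\nabla F(\hat w)\|^2\le CJ^2\left[\frac{HL\Gamma}R+\Big(\frac{L\Gamma\sqrt{\pi\tau}}{MR}\Big)^{2/3}+\frac{\tau}{MR}+dL^2\Big(\sum_i\pi_i\delta_i\Big)^2\right].$$

*Proof.* If $\Pi_j\ge1/2$, then $\omega_{ji}\le2\pi_i$. This gives $1/n_j\le4\pi$ and $\sigma_j^2/n_j\le4\tau$, and hence $\sigma_j/n_j\le4\sqrt{\pi\tau}$. If $\Pi_j<1/2$, then $\rho_{j+1}\le2\bar\rho$, so $\sigma_j\le2L\bar\rho$. Since $n_j\ge1$,

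$$A\le J(4\sqrt{\pi\tau}+2L\bar\rho),\qquad B\le4J(\tau+L^2\bar\rho^2).$$

Insert these in (2), and use $\beta\le2L$, $\rho_1\le\bar\rho$ and $(L\Gamma\cdot L\bar\rho/R)^{2/3}\le L\Gamma/R+L^2\bar\rho^2$. ∎

## 4 Optimality of TWQ

We now consider any randomized algorithm in the model of Section 3.1. It may have unlimited memory, send messages of any length, and output any point of $\mathbb R^d$.

**Theorem 2.** *Let $N\ge2$, $\pi_i=1/N$, $\tau_i=\sigma$ and $\beta\in[0,2L]$. Fix any nested grids in dimension $d\ge C\,NMR\log(2NMR)$. For every algorithm, there are an initial model and losses satisfying the conditions of Section 3.1 such that*

$$\mathbb E\|\nabla F(\hat w)\|^2\ge c\min\left\{L\Gamma,\ \frac{\beta\Gamma}K+\frac{L\Gamma}R+\max_j\Big[\Big(\frac{L\Gamma\sigma_j}{n_jMR}\Big)^{2/3}+\frac{\sigma_j^2}{n_jMR}\Big]+(L\rho_1+\beta\bar\rho)^2\right\}. \tag{3}$$

*The bound $c\min\{L\Gamma,(L\rho_1+\beta\bar\rho)^2\}$ holds in every dimension and for all weights $\pi_i$, with noiseless gradients of norm at most $L\rho_J$.*

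*Proof.* See Appendix B. ∎

Returning $w^0$ always achieves $2L\Gamma$. Theorems 1 and 2 therefore determine the minimax error within a factor $CJ^2$ whenever $\beta\ge L$ or $H=1$. The first case includes arbitrary data, as in [2], where $J\le3$ and the gap is an absolute constant. The floor is tight for every $\beta$, with no dependence on $J$.

When $\beta\ll L$ and $H$ is large, a gap remains between $\beta\Gamma/K$ and $L\Gamma/K$, and we do not close it. All our hard losses have bounded gradients, but we do not study the minimax error under a prescribed small $G$.

## 5 Design Implications

### 5.1 Impact of the number of users

The floor in (1) suggests that adding devices compensates for low precision. Take equal weights, a common step $\delta$, and $\Gamma\ge Ld\delta^2$. The noiseless instances of Theorem 2 have $G\le L\sqrt d\,\delta$, so the floor in (1) is at most $L^2d\delta^2/N$. Yet every algorithm has error at least $cL^2d\delta^2$ on one of them, for every $R$.

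For large $N$, therefore, (1) cannot hold for any method that computes all its gradients on a fixed grid. Two steps in [2] bear on this. The analysis there starts each round from the unrounded average. Also, the proof of Lemma 3 there uses weights $\pi_i^2$ where convexity gives $\pi_i$.

### 5.2 Impact of computing capacities

When the data are similar, a few precise devices can do what additional coarse devices cannot.

**Corollary 2.** *Let $J=2$, $\pi_i=1/N$ and $\tau_i=\sigma>0$. If the number $n_1$ of precise devices satisfies $n_1/N\ge L\rho_2/\sigma$, then*

$$\mathbb E\|\nabla F(\hat w)\|^2\le C\left[\frac{L\Gamma}K+\Big(\frac{L\Gamma\sigma}{NMR}\Big)^{2/3}+\frac{\sigma^2}{NMR}+(L\rho_1+\beta\rho_2)^2\right].$$

*Proof.* We have $\sigma_1/n_1\le\sigma/N$ and $\sigma_1\le\sigma$. Thus $A\le2\sigma/N$ and $B\le2\sigma^2/N$, and Theorem 1 applies. ∎

For $\beta\rho_2\le L\rho_1$, this is the guarantee of a network in which all $N$ devices are precise. Conversely, the $R^{-2/3}$ term in (3) contains $\min\{\sigma,L\rho_2\}/n_1$. Keeping this quantity of order $\sigma/N$ requires a fraction of precise devices of order at least $\min\{1,L\rho_2/\sigma\}$. Once $L\rho_2\le\sigma$, each extra bit on the coarse devices halves the required fraction.

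## 6 Conclusion

We have characterized non-convex FL with heterogeneous weight precision through the effective size and effective noise of each precision tier. The TWQ scheme converges at rate $R^{-2/3}$ to the smallest possible floor, up to a constant, and each of its noise terms is necessary. It remains open to remove the dependence on $J$, and to find the optimal number of rounds for similar data with many local iterations.

## References

[1] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] R. Chen, L. Li, K. Xue, C. Zhang, M. Pan, and Y. Fang, "Energy efficient federated learning over heterogeneous mobile devices via joint design of weight quantization and wireless transmission," arXiv:2012.11070.

[3] H. Li et al., "Training quantized nets: A deeper understanding," NeurIPS, 2017.

[4] G. Yang et al., "SWALP: Stochastic weight averaging in low-precision training," ICML, 2019.

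[5] T. Liu, M. Andronic, D. Gündüz, and G. A. Constantinides, "Training with fewer bits: Unlocking edge LLMs training with stochastic rounding," arXiv:2511.00874.

[6] M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni, "ECO: Quantized training without full-precision master weights," arXiv:2601.22101.

[7] B. Wang, A. Berg, D. A. E. Acar, and C. Zhou, "Towards federated learning with on-device training and communication in 8-bit floating point," arXiv:2407.02610.

[8] M. Kim, W. Saad, M. Mozaffari, and M. Debbah, "Green, quantized federated learning over wireless networks: An energy-efficient design," IEEE Trans. Wireless Commun., 2024.

[9] I. Roth and L. Lampe, "GQ-FSL: Green quantized federated split learning framework for wireless edge networks," arXiv:2607.29659.

[10] J. Yoon et al., "Bitwidth heterogeneous federated learning with progressive weight dequantization," ICML, 2022.

[11] H. Chen and H. Vikalo, "Mixed-precision quantization for federated learning on resource-constrained heterogeneous devices," arXiv:2311.18129.

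[12] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[13] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," ICML, 2017.

[14] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," NeurIPS, 2022.

[15] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

[16] M. B. Giles, "Multilevel Monte Carlo path simulation," Operations Research, 2008.

[17] C. Brugger et al., "Mixed precision multilevel Monte Carlo on hybrid computing systems," IEEE CIFEr, 2014.

[18] C. De Sa et al., "High-accuracy low-precision training," arXiv:1803.03383.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

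[20] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[21] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

## Appendix A: Proof of Theorem 1

### A.1 Additional notation

If $K<2$ or $R<4J$, then (2) follows from $\|\nabla F(w^0)\|^2\le2L\Gamma$. Otherwise $u\ge1$, and the parameter choices give

$$\frac R{8J}\le Tu\le\frac R{4J},\qquad \frac1T\le\frac4K+\frac{8J}R. \tag{4}$$

Define

$$F^{(j)}=\sum_{i\in\mathcal N_j}\omega_{ji}F_i,\qquad \Delta_j^t=\nabla F^{(j)}(x_j^t)-\nabla F^{(j)}(x_{j+1}^t),\qquad e^t=v^t-\nabla F(w^t).$$

In particular, $F^{(J)}=F$ and $\Delta_J^t=\nabla F(x_J^t)$.

### A.2 Key lemmas

**Lemma 1 (Anchors).** *For all $t$ and $j$, we have $\|x_j^t-w^t\|\le\frac32\rho_j$. Moreover, $\|x_j^t-x_{j+1}^t\|\le3\rho_{j+1}$ for $j<J$, and $\|x_j^t-x_j^{t-1}\|\le3P_jh$ for $t\ge1$.*

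*Proof.* The anchor $x_j^t$ is the rounding of an iterate at most $P_j-1$ steps old, and $(P_j-1)h\le\rho_j$. This proves the first bound, and the second follows by the triangle inequality. When an anchor changes, its old and new values are roundings of iterates $P_j$ steps apart. Their distance is at most $\rho_j+P_jh$, and $\rho_j\le2P_jh$. ∎

**Lemma 2 (Bounding the bias).** *For every $t$,*

$$\Big\|\sum_j\Delta_j^t-\nabla F(w^t)\Big\|\le\tfrac32L\rho_1+6\beta\bar\rho .$$

*Proof.* Let $E_j=\nabla F^{(j)}-\nabla F$. Then

$$E_j=\sum_{i\in\mathcal N_j}\sum_{k\notin\mathcal N_j}\omega_{ji}\pi_k(\nabla F_i-\nabla F_k),$$

so $E_j$ is $\beta(1-\Pi_j)$-Lipschitz. Telescoping gives

$$\sum_j\Delta_j^t=\nabla F(x_1^t)+\sum_{j<J}\big[E_j(x_j^t)-E_j(x_{j+1}^t)\big].$$

By Lemma 1, the first term is within $\frac32L\rho_1$ of $\nabla F(w^t)$. Since the grids are nested, $\rho_{j+1}\le2(\rho_{j+1}-\rho_j)$. The remaining sum therefore has norm at most

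$$6\beta\sum_{j<J}(1-\Pi_j)(\rho_{j+1}-\rho_j)=6\beta(\bar\rho-\rho_1).\qquad∎$$

**Lemma 3 (Bounding the variance).** *For every $t$,*

$$\mathbb E\Big\|v^t-\sum_j\Delta_j^t\Big\|^2\le\frac{72J(B+3LDA)}{MR}.$$

*Proof.* For $j<J$, the inequality $\sigma_j\le L\rho_{j+1}$ gives $S_j\le P_{j+1}$. Both are powers of two, so $x_{j+1}$ changes only when tier $j$ resets. Hence, for every $j$, the difference $v_j^t-\Delta_j^t$ is the sum of the sampling errors of the last reset and the later updates.

The calls involved form a deterministic list. The error of each call has mean zero given all earlier calls. The errors are therefore orthogonal, both within and across tiers, and their second moments add.

Consider a reset. By Lemma 1 and both assumptions, one sample on device $i$ has variance at most $\min\{9L^2\rho_{j+1}^2,4\tau_i^2\}$. Since $S_j\ge\min\{T,\sigma_j/(2Lh)\}$, the reset contributes at most

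$$\frac{9\sigma_j^2}{n_jMS_ju}\le\frac{9\sigma_j^2}{n_jMTu}+\frac{18\sigma_jLh}{n_jMu}.$$

Updates occur only if $S_j>1$, in which case $S_j\le\sigma_j/(Lh)$. At most $S_j/P_j$ of them have occurred since the last reset. By Lemma 1, they contribute at most

$$\frac{S_j}{P_j}\cdot\frac{9L^2P_j^2h^2}{n_jMP_ju}\le\frac{9\sigma_jLh}{n_jMu}.$$

Summing over $j$ gives $(9B+27LDA)/(MTu)$. Now apply (4). ∎

### A.3 Main results

*Budget.* All points used by tier $j$ lie on grid $j$, so its devices can hold them. The resets of a tier take $Tu$ local iterations in total, and its updates take at most $Tu$. Let $b_t$ be the number of iterations requested at step $t$, summed over the tiers. Then $\sum_tb_t\le2JTu\le R/2$. The number of rounds is at most $\sum_t\lceil b_t/H\rceil\le T+K/2\le K$.

*Descent.* Smoothness gives

$$F(w^{t+1})\le F(w^t)-h\|v^t\|+h\|e^t\|+\frac{Lh^2}2 .$$

Summing over $t$, we obtain on every sample path

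$$\bar v:=\frac1T\sum_t\|v^t\|\le\frac\Gamma D+\frac{LD}{2T}+\frac1T\sum_t\|e^t\|.$$

At least $T/2$ indices satisfy $\|v^t\|\ge\|v^{\hat t}\|$, so $\|v^{\hat t}\|\le2\bar v$. Also, $\hat t$ takes each value with conditional probability at most $2/T$. Therefore

$$\mathbb E\|\nabla F(\hat w)\|^2\le8\,\mathbb E\bar v^2+\frac4T\sum_t\mathbb E\|e^t\|^2\le\frac{24\Gamma^2}{D^2}+\frac{6L^2D^2}{T^2}+\frac{28}T\sum_t\mathbb E\|e^t\|^2 .$$

By Lemmas 2 and 3, the right side is at most

$$C\left[\frac{\Gamma^2}{D^2}+\frac{L^2D^2}{T^2}+\frac{JLDA}{MR}+\frac{JB}{MR}+(L\rho_1+\beta\bar\rho)^2\right].$$

By the choice of $D$, each of the first three terms is at most $L\Gamma/T+(JL\Gamma A/(MR))^{2/3}$. Together with (4), this proves (2). ∎

## Appendix B: Proof of Theorem 2

### B.1 Additional notation

Let $g(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Its derivative is $6$-Lipschitz, and

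$$0\le g'\le6\sqrt g,\qquad (g')^2\ge g\ \text{ wherever } g\le\tfrac12. \tag{5}$$

In any dimension, put $\chi(y)=1-g(\|y\|-5)$ and $\phi(y)=\chi(y)y$. These maps have bounded and Lipschitz derivatives, with absolute constants. We have $\|\phi\|\le6$, and $\phi(y)=y$ for $\|y\|\le5$. Both maps and their derivatives vanish for $\|y\|\ge6$.

For $\kappa\ge1$, let $\mathsf P_\pm$ be the law of $X$ independent signs with mean $\pm1/\kappa$. A direct calculation gives

$$\sum\big(\sqrt{\mathsf P_+}-\sqrt{\mathsf P_-}\big)^2=2-2(1-\kappa^{-2})^{X/2}\le\frac{2X}{\kappa^2}. \tag{6}$$

We always take $\kappa$ to be an integer, so all sample distributions below can be realized by finite datasets. In this appendix, $T$ and $P$ are new parameters, unrelated to Algorithm 1.

### B.2 Key lemmas

**Lemma 4 (A point far from all grids).** *There is $z\in\mathbb R$ with $\operatorname{dist}(z,\delta_{(j)}\mathbb Z)\ge\delta_{(j)}/4$ for every $j$.*

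*Proof.* Start with $z=\delta_{(1)}/2$. At stage $j\ge2$, add a multiple of $\delta_{(j-1)}$ that moves $z$ into $[\delta_{(j)}/4,3\delta_{(j)}/4]$. This is possible because $\delta_{(j-1)}\le\delta_{(j)}/2$. The shift preserves the distances to all finer grids. ∎

**Lemma 5 (Two incompatible objectives).** *Let $r=\|w-w^0\|$. Let $\Psi(w)=Lr^2/4$ for $r\le r_0$, and $\Psi(w)=Lr_0r/2-Lr_0^2/4$ otherwise. Let $p$ be $L/4$-smooth, with $p(w^0)=0$ and $p=0$ for $r\ge r_0$. Put $\varepsilon=\|\nabla p(w^0)\|$ and $F^\pm=\Psi\pm p$. Then $F^\pm(w^0)-\inf F^\pm\le2\varepsilon^2/L$, and*

$$\|\nabla F^+(w)\|^2+\|\nabla F^-(w)\|^2\ge\varepsilon^2\quad\text{for all } w .$$

*Proof.* For $r\le r_0$, we have $F^\pm\ge Lr^2/8-\varepsilon r\ge-2\varepsilon^2/L$. For $r>r_0$, we have $F^\pm\ge0$. This bounds the gap.

The sum of squares equals $2\|\nabla\Psi\|^2+2\|\nabla p\|^2\ge(\|\nabla\Psi\|+\|\nabla p\|)^2$. For $r\le r_0$, the expression in parentheses is at least $Lr/2+\varepsilon-Lr/4\ge\varepsilon$. For $r>r_0$, it equals $Lr_0/2$, and $\varepsilon\le Lr_0/4$ because $\nabla p$ vanishes at radius $r_0$. ∎

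We next construct a chain with a gate. Write $y=(y_0,y_1,\dots,y_T)$, with $y_1,\dots,y_T\in\mathbb R^m$ and gate block $y_0\in\mathbb R^{d-mT}$. For hidden unit vectors $\theta_k\in\{\pm m^{-1/2}\}^m$, set $a_0=1$ and, for $1\le k\le T$,

$$s_k=\langle\theta_k,\phi(y_k)\rangle,\qquad a_k=g(s_k-1),\qquad Z_k=\sum_{l=k}^Ta_l,\qquad \gamma_k=a_{k-1}e^{-Z_k}.$$

Let $U(r)=\int_0^rg(t-4)\,dt$. For $\xi=(\xi_1,\dots,\xi_T)$, define

$$\psi(y;\xi)=-\chi(y_0)\sum_{k=1}^T\gamma_k\langle\xi_k,\phi(y_k)\rangle,$$

$$\ell(y;\xi)=\psi(y;\xi)-31\sum_{k=1}^Ta_k+C_0\sum_{k=0}^TU(\|y_k\|),$$

where the absolute constant $C_0$ is chosen below. Let $\Phi(y)=\ell(y;\theta)$. Since $\ell$ is affine in $\xi$, every distribution with $\mathbb E\xi=\theta$ has mean loss $\Phi$.

**Lemma 6 (Properties of the chain).**

1. *If $\|\xi_k\|\le\kappa$ for all $k$, with $\kappa\ge1$, then $\|\nabla\psi\|\le C\kappa$ and $\ell(\cdot;\xi)$ is $C\kappa$-smooth.*
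2. *$\Phi(0)-\inf\Phi\le55T$.*
3. *If $s_T\le1$, then $\|\nabla\Phi(y)\|^2\ge3/16$.*

*Proof.* The intervals $[Z_k,Z_k+a_{k-1}]$ have disjoint interiors and lengths at most one. Hence

$$\sum_k\gamma_k\le\sum_ka_{k-1}e^{-Z_k/2}\le e^{1/2}\int_0^\infty e^{-t/2}dt<4. \tag{7}$$

*Part 1.* Differentiate along a line with unit direction $(v_0,\dots,v_T)$. First derivatives are locally Lipschitz, so it suffices to bound second derivatives almost everywhere. By (5),

$$|a_k'|\le C\sqrt{a_k}\,\|v_k\|,\qquad |a_k''|\le C\|v_k\|^2 .$$

Thus $|Z_k''|\le C$, and $|Z_k'|\le C\sqrt{Z_k}$ by Cauchy–Schwarz. It follows that $e^{-Z_k}$ and its first two derivatives are bounded by $Ce^{-Z_k/2}$. Consequently,

$$|\gamma_k|+|\gamma_k'|+|\gamma_k''|\le C\big(a_{k-1}e^{-Z_k/2}+\|v_{k-1}\|^2\big).$$

By (7), the sum over $k$ is at most $C$. Each factor $\chi(y_0)\langle\xi_k,\phi(y_k)\rangle$ and its first two derivatives are bounded by $C\kappa$. So $|\psi'|,|\psi''|\le C\kappa$ along every line, which bounds the gradient and the smoothness of $\psi$. The rest of $\ell$ is a sum of $C$-smooth functions of separate blocks.

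*Part 2.* We have $\Phi(0)=0$. Since $|s_k|\le6$, (7) gives $\Phi\ge-31T-24$.

*Part 3.* Treating the $a_l$ and $s_l$ as separate variables,

$$\Big|\frac{\partial}{\partial a_l}\sum_k\gamma_ks_k\Big|=\Big|\mathbf 1_{l<T}\,e^{-Z_{l+1}}s_{l+1}-\sum_{k\le l}\gamma_ks_k\Big|\le30 .$$

Let $\mu_l$ be the derivative of $31\sum_ka_k+\chi(y_0)\sum_k\gamma_ks_k$ with respect to $s_l$, now with $a_l=g(s_l-1)$. Then

$$g'(s_l-1)+\chi(y_0)\gamma_l\le\mu_l\le C. \tag{8}$$

In each block, including $y_0$, the part of $\nabla\Phi$ that does not come from $U$ is therefore bounded by a constant independent of $C_0$. Choose $C_0$ to exceed this constant by one. If any block has $\|y_l\|\ge5$, then $U'(\|y_l\|)=1$, and so $\|\nabla\Phi\|\ge1$.

Suppose instead that all blocks have norm below $5$. Then $\chi(y_0)=1$, and for $l\ge1$,

$$\nabla_{y_l}\Phi=-\mu_l\theta_l+\nu_l\frac{y_l}{\|y_l\|},\qquad \nu_l=C_0\,g(\|y_l\|-4)\ge0,$$

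where the last term is absent if $\nu_l=0$. Let $k-1$ be the largest index with $a_{k-1}>1/2$. Since $a_0=1$ and $a_T=0$, we have $1\le k\le T$.

For $l\ge k$, we have $a_l\le1/2$ and so $s_l\le3/2$. If $\nu_l>0$, then $\|y_l\|>4$, and hence $\langle\theta_l,y_l\rangle/\|y_l\|\le1/2$. In either case,

$$\|\nabla_{y_l}\Phi\|^2\ge\mu_l^2-\mu_l\nu_l+\nu_l^2\ge\tfrac34\mu_l^2 .$$

Finally, (5) and (8) give $\sum_{l\ge k}\mu_l^2\ge Z_k+\gamma_k^2\ge Z_k+\frac14e^{-2Z_k}\ge\frac14$. ∎

**Lemma 7 (Slow progress).** *Let $\theta$ be uniform, and let $m\ge C\log(2NRT)$. In each of the following settings, the output of any algorithm run on the losses $\ell$ has $s_T\le1$ with probability at least $1/2$.*

*(a) On all devices, $\xi$ has independent coordinates $\pm\kappa/\sqrt m$ with $\mathbb E\xi=\theta$. Outside a fixed set of $n$ devices, all queries satisfy $\|y_0\|\ge6$. Also, $R\le(T-1)P$, where $P=1+\lfloor\kappa^2/(576nM)\rfloor$.*

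*(b) The devices are split into nonempty groups $\mathcal M_0,\mathcal M_1$. Each device in $\mathcal M_b$ holds a single sample, with $\xi_k=(N/|\mathcal M_b|)\theta_k$ if $k\equiv b\pmod 2$ and $\xi_k=0$ otherwise. Also, $T=K+1$.*

*Proof.* Fix the internal randomness of the algorithm. Let $\ell^{[k]}$ be the formula for $\ell$ with $a_l$ replaced by zero for all $l\ge k$. It depends only on $\theta_1,\dots,\theta_{k-1}$ and $\xi_1,\dots,\xi_k$. Call a point *$k$-safe* if $s_l\le1$ for all $l\ge k$. At such a point, $\ell^{[k]}$ and $\ell$ have the same value and gradient.

If a point is independent of $\theta_l$, then $\|\phi\|\le6$ and Hoeffding's inequality give

$$\Pr(s_l>1)\le e^{-cm}. \tag{9}$$

*Setting (a).* Allow communication after every iteration. Divide the iterations into consecutive phases of length $P$. Consider a modified run in which phase $k$ is answered using $\ell^{[k]}$. In that run, a query in phase $k$ is determined by two sets of data:

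- the blocks of $\theta$ and of the samples with index below $k$;
- the $k$-th blocks of the $X\le nM(P-1)\le\kappa^2/576$ samples drawn earlier in that phase by the $n$ devices.

Thus (9) applies for $l>k$. For $l=k$, condition on these data. The coordinates of $\theta_k$ remain independent, with means $\zeta_1/\sqrt m,\dots,\zeta_m/\sqrt m$. The random variables $\zeta_r\in[-1,1]$ are i.i.d., and by (6),

$$\mathbb E\zeta_r^2=\sum\frac{(\mathsf P_+-\mathsf P_-)^2}{2(\mathsf P_++\mathsf P_-)}\le\sum\big(\sqrt{\mathsf P_+}-\sqrt{\mathsf P_-}\big)^2\le\frac1{288}.$$

By Hoeffding's inequality, $m^{-1}\sum_r\zeta_r^2\le1/144$ except with probability $e^{-cm}$. In that case, the conditional mean of $s_k$ is at most $6/12=1/2$. A second, conditional application of Hoeffding's inequality gives $\Pr(s_k>1)\le2e^{-cm}$.

There are at most $T-1$ phases, so the output of the modified run is independent of $\theta_T$. Take a union bound over at most $2NRT+1$ events. With probability at least $1/2$, every query in phase $k$ is $k$-safe for every $k$, and the output has $s_T\le1$. On this event, the true and modified runs coincide, by induction on the iterations.

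*Setting (b).* In round $k$ of the modified run, answer the group with the parity of $k$ using $\ell^{[k+1]}$, and the other group using $\ell^{[k]}$. The first group has $\xi_{k+1}=0$, so its answers involve only $\theta_1,\dots,\theta_k$. The second group has $\xi_k=0$, so its answers involve only $\theta_1,\dots,\theta_{k-1}$.

There is no communication within a round. By induction, the queries of the first group are independent of $\theta_l$ for $l>k$, and those of the second are independent of $\theta_l$ for $l\ge k$. The output is independent of $\theta_T$. Now (9) and the same union bound and coupling complete the proof. ∎

### B.3 Main results

It suffices to prove the lower bound $c\min\{L\Gamma,Y\}$ separately for each term $Y$ in the sum in (3). Terms equal to zero need no proof.

**The floor.** Take $w^0=(z,\dots,z)$ with $z$ from Lemma 4. Its distance to grid $j$ is at least $\rho_j/4$. Let $\phi_1$ be the first coordinate of $\phi$, and let $C_1$ be an absolute bound on its smoothness. Define

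$$b_\lambda(w)=\frac{\lambda^2}{C_1}\,\phi_1\Big(\frac{w-w^0}\lambda\Big).$$

This function is $1$-smooth, and it vanishes at $w^0$ and outside the ball of radius $6\lambda$ around $w^0$. Hence $\|\nabla b_\lambda\|\le6\lambda$. Its gradient at $w^0$ is $\lambda/C_1$ times the first basis vector. If $\lambda\le\rho_j/24$, its value and gradient vanish on grid $j$ and on all coarser grids.

Use the $L/2$-smooth function $\Psi$ of Lemma 5 with $r_0=\rho_J/4$. For $\alpha\in(0,1]$, give device $i$ the noiseless loss

$$F_i^\pm=\Psi\pm\alpha\Big(\frac L8\,b_{\rho_1/24}+\frac\beta{16}\,b_{\sqrt d\,\delta_i/24}\Big).$$

The perturbation is $L/4$-smooth because $\beta\le2L$. The losses are therefore $L$-smooth, their differences are $\beta$-smooth, and their gradients have norm at most $L\rho_J$. Lemma 5 applies to their weighted average with

$$\varepsilon=\frac{\alpha}{24C_1}\Big(\frac{L\rho_1}8+\frac{\beta\bar\rho}{16}\Big).$$

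Take the largest $\alpha\le1$ with $2\varepsilon^2/L\le\Gamma$. Every device sees only $\Psi$, so the output has the same law under both signs. For one of the signs, the expected squared gradient is at least $\varepsilon^2/2\ge c\min\{L\Gamma,(L\rho_1+\beta\bar\rho)^2\}$. No condition on $d$ or $\pi_i$ was used.

**The term $\sigma_j^2/(n_jMR)$.** Keep the same $w^0$. Put $X=n_jMR$, $\kappa=\lceil\sqrt{8X}\rceil$, $\lambda=\sigma_j/(24L)$ and $r_0=6\lambda$. Give all devices the loss $\Psi+\alpha(L/4)\,\xi\,b_\lambda$, where $\xi$ is a sign with mean $\pm1/\kappa$. This loss is $L$-smooth, and its gradient variance is at most $(3L\lambda/2)^2\le\sigma^2$.

Lemma 5 applies with $\varepsilon=\alpha\sigma_j/(96C_1\kappa)$, and we choose $\alpha$ as before. Since $\lambda\le\rho_{j+1}/24$, only the at most $X$ samples drawn by tier $j$ affect the observations. By (6), the two laws of the output are within total variation distance $1/2$. The two expected errors thus sum to at least $\varepsilon^2/2$. One of them is at least $c\min\{L\Gamma,\sigma_j^2/X\}$.

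**Scaling the chain.** For the remaining terms, let $w^0$ have all gate coordinates equal to $z$ and all other coordinates zero. Use the losses

$$f(w;\xi)=\varepsilon\lambda\,\ell\big((w-w^0)/\lambda;\xi\big).$$

Every choice below has $T\le578NMR$. We can therefore take $m$ of order $\log(2NMR)$, and the condition on $d$ leaves at least $d/2$ coordinates for the gate.

By Lemma 6, the losses are $C\kappa\varepsilon/\lambda$-smooth, the variance is at most $C\kappa^2\varepsilon^2$, and the initial gap is at most $55T\varepsilon\lambda$. Whenever Lemma 7 applies, the error averaged over $\theta$ is at least $3\varepsilon^2/32$. The same bound then holds for some fixed $\theta$.

**The term $L\Gamma/R$.** Use Lemma 7(a) with $\kappa=1$, $n=N$ and $T=R+1$. The samples are deterministic and identical across devices. The choices $\lambda=C\varepsilon/L$ and $\varepsilon^2=cL\Gamma/T$ meet the smoothness and gap conditions.

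**The term $\beta\Gamma/K$.** Use Lemma 7(b) with groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. The samples average to $\theta$ over the devices, and $\|\xi_k\|\le3$. With $\lambda=C\varepsilon/\beta$, every loss is $\beta/2$-smooth. It is therefore $L$-smooth, and differences of losses are $\beta$-smooth. The gap condition allows $\varepsilon^2=c\beta\Gamma/(K+1)$.

**The term $(L\Gamma\sigma_j/(n_jMR))^{2/3}$.** Put

$$X=n_jMR,\qquad \varepsilon_0=\Big(\frac{L\Gamma\sigma_j}X\Big)^{1/3},\qquad \kappa_0=\frac{\sigma_j}{\varepsilon_0},$$

so that $\varepsilon_0^2=L\Gamma\kappa_0/X$. If $\kappa_0\le1$, then $\varepsilon_0^2\le L\Gamma/R$. If $\kappa_0\ge\sqrt X$, then $\varepsilon_0^2\le\sigma_j^2/X$. Both cases are covered above.

Otherwise, use the samples of Lemma 7(a) with

$$n=n_j,\qquad \kappa=\lceil\kappa_0\rceil\le2\kappa_0,\qquad T=1+\Big\lceil\frac{576X}{\kappa_0^2}\Big\rceil\le\frac{578X}{\kappa_0^2}.$$

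Since $P\ge\kappa^2/(576n_jM)$, we have $(T-1)P\ge R$. Take $\lambda=C\kappa\varepsilon/L$, so that every loss is $L$-smooth, and take $\varepsilon=c_1\varepsilon_0$. For a small enough absolute constant $c_1$, the remaining conditions hold:

- The variance is at most $Cc_1^2\sigma_j^2\le\sigma^2$.
- The initial gap is at most $C\kappa T\varepsilon^2/L\le Cc_1^2X\varepsilon_0^2/(L\kappa_0)=Cc_1^2\Gamma\le\Gamma$.
- We have $\lambda\le Cc_1\sigma_j/L\le\rho_{j+1}/36$. By Lemma 4, every query of a device outside $\mathcal N_j$ has $\|y_0\|\ge\rho_{j+1}/(4\sqrt2\,\lambda)\ge6$.

All devices have the same distribution, so the condition on $\beta$ holds as well. Lemma 7(a) gives error at least $c\varepsilon_0^2$, which completes the proof of Theorem 2. ∎
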